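# A Short Analysis of Linear Bandits with Non-i.i.d. Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit stochastic linear bandits whose noise is sub-Gaussian and weakly dependent across rounds. Abélès, Clerico, Flynn and Neu (2025) bounded the regret of an optimistic algorithm in this model by means of an online prediction game with delayed feedback. We give a direct proof of their regret theorem, for the same algorithm and with the same constants. Once a conditional mean is subtracted from the noise, a Gaussian integral yields the confidence sequence, and the determinant produced by that integral also controls the regret. The proof closes a gap as well: the published confidence radius can be too small, but we show that the published regret bound holds nonetheless.

## 1 Introduction

In a linear bandit, an agent repeatedly chooses a vector $X_t$ and observes $Y_t=\langle\theta^\star,X_t\rangle+\varepsilon_t$, where $\theta^\star$ is unknown. Optimistic algorithms maintain a confidence set for $\theta^\star$ and act as if its most favourable element were the truth. Their usual analysis (Abbasi-Yadkori et al., 2011) needs $\varepsilon_t$ to have mean zero given the entire past, which rules out correlated noise.

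Abélès et al. (2025), henceforth ACFN, ask only that the noise be nearly centred and sub-Gaussian given what happened at least $d$ rounds earlier. Their main result (Theorem 2 there) is a regret bound for *Mixing-LinUCB*, an optimistic algorithm that ignores its most recent observations. Their proof, the only one we know of, reduces the construction of confidence sets to sequential probability assignment with delayed feedback. It runs $d$ exponentially weighted forecasters with a uniform prior on a ball, and bounds their regret using the variational formula for relative entropy and an optimised local comparison measure. A separate chain of lemmas then gives an elliptical potential bound with delays.

Our simplification comes from the order of two steps. ACFN bound the conditional mean of the noise *inside* an integral over parameters. This requires a prior of bounded support, so the integral has to be estimated. We subtract the conditional mean first and restore it at a single point, the least-squares estimate. The prior can then be Gaussian and the integral is explicit, so the game, the forecasters and the entropy bound all disappear. With prior covariance $B^2\mathrm{Id}$, where $B$ bounds $\|\theta^\star\|_2$, the resulting log-determinant is exactly the potential needed in the regret analysis. One short lemma therefore serves both halves of the proof. The only probabilistic result we quote is Ville's inequality.

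One constant needs care. The confidence sets of ACFN (Theorem 1 there) have a bias term with coefficient $B+1$, whereas the argument in their Appendix A.2 gives $2B+1$. The printed version is false in general, as we show in Appendix A. We prove it with coefficient $2B$. We also show that, with high probability, the printed sets can fail only in early rounds. This suffices to obtain their regret bounds exactly as printed.

The tools we use are not new. The splitting of time into $d$ interleaved subsequences with a union bound, the use of first-order optimality of the estimator, and the comparison of the design matrix with that of one subsequence are all taken from ACFN, who trace the splitting to Yu (1994). Integrating exponential supermartingales is the *method of mixtures* (Robbins and Siegmund, 1970; de la Peña et al., 2004; Abbasi-Yadkori et al., 2011). For conditionally centred noise, Gaussian mixtures close to ours appear in Flynn et al. (2023), Clerico et al. (2025) and Kirschner et al. (2025). The last of these also explains why Bayesian forecasting and mixing over a prior are equivalent. Bounding a bias by Cauchy–Schwarz is familiar from misspecified linear models (e.g., Zanette et al., 2020). Our contribution is the shorter route through these tools, together with the treatment of the constant.

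**Notation.** We write $\mathcal B(r)=\{u\in\mathbb R^p:\|u\|_2\le r\}$, and $\|u\|_A^2=\langle u,Au\rangle$ for a positive semi-definite matrix $A$. The relation $A\succeq A'$ means that $A-A'$ is positive semi-definite.

## 2 Preliminaries on linear bandits

Fix $B>0$, a parameter $\theta^\star\in\mathcal B(B)$, and deterministic decision sets $\mathcal X_t\subseteq\mathcal B(1)$. In round $t$ the agent selects $X_t\in\mathcal X_t$ and sees $Y_t=\langle\theta^\star,X_t\rangle+\varepsilon_t$. Let $\mathcal F_t=\sigma(\varepsilon_1,\dots,\varepsilon_t)$, with $\mathcal F_t$ trivial for $t\le0$. The regret is

$$\mathrm{Reg}(T)=\sum_{t=1}^TR_t,\qquad R_t=\sup_{x\in\mathcal X_t}\langle\theta^\star,x-X_t\rangle\in[0,2B].$$

For $\lambda\ge0$, the design matrices and the constrained least-squares estimator are

$$\Lambda_t=\sum_{s=1}^tX_sX_s^\top,\qquad V_t=\Lambda_t+\lambda\mathrm{Id},\qquad \widehat\theta_t\in\operatorname*{arg\,min}_{\theta\in\mathcal B(B)}\sum_{s=1}^t\big(\langle\theta,X_s\rangle-Y_s\big)^2.$$

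As in ACFN, the agent is deterministic and the maxima defining its actions are taken to exist. Ties are broken by a fixed measurable rule.

## 3 Linear bandits with mixing observation noise

Fix an integer delay $d\ge1$, and define the centred noise

$$\eta_t=\varepsilon_t-\mathbb E[\varepsilon_t\mid\mathcal F_{t-d}].$$

**Assumption 1** (Mixing sub-Gaussianity at lag $d$)**.** *There is $\phi_d\ge0$ such that, for all $t\ge1$ and $a\in\mathbb R$,*

$$|\varepsilon_t-\eta_t|\le\phi_d,\qquad \mathbb E[e^{a\eta_t}\mid\mathcal F_{t-d}]\le e^{a^2/2}.$$

This is the assumption of ACFN, with their normalisation $\sigma=1$, restricted to one lag. For $t\le d$ it follows from their requirement that each $\varepsilon_t$ be centred and sub-Gaussian. They display the second inequality for $a>0$, but their proof applies it with both signs, as is usual for sub-Gaussianity.

Given $\delta\in(0,1)$ and a coefficient $\kappa>0$, let

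$$\rho_t=dp\log\frac{(B+1)^2e\max(dp,t+d)}{dp}+4\lambda B^2+2d\log\frac d\delta,\qquad \beta_t^2=\rho_t+2\kappa t\phi_d,$$

$$\mathcal C_t=\big\{\theta\in\mathcal B(B):\|\theta-\widehat\theta_t\|_{V_t}\le\beta_t\big\}.$$

For $\kappa=B+1$ these are the sets printed by ACFN, in their Theorem 1 when $\lambda=0$ and in their Corollary 1 when $\lambda>0$. We prove the following in Section 4.

**Proposition 1.** *Let Assumption 1 hold, and let each $X_t$ be $\mathcal F_{t-d}$-measurable. With probability at least $1-\delta$, for all $t\ge1$:*

*(i) if $\kappa\ge2B$, then $\theta^\star\in\mathcal C_t$;*

*(ii) for any $\kappa>0$, if $\theta^\star\notin\mathcal C_t$, then $t<\beta_t^2/\kappa^2$.*

The algorithm is optimistic with respect to the set computed $d$ rounds earlier.

> **Algorithm 1** (Mixing-LinUCB, ACFN).
>
> For $t\le d$, play an arbitrary fixed $X_t\in\mathcal X_t$.
>
> For $t>d$, play $X_t\in\operatorname*{arg\,max}_{x\in\mathcal X_t}\max_{\theta\in\mathcal C_{t-d}}\langle\theta,x\rangle$.

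By induction, its action $X_t$ is $\mathcal F_{t-d}$-measurable, so Proposition 1 applies. In Section 5 we bound its regret for every $\kappa\ge B$, which covers both $B+1$ and $2B+1$.

## 4 Constructing the confidence sequence

We first bound a determinant, and then use the bound in a Gaussian mixture.

### 4.1 A determinant bound

Set $W_t=B^{-2}\mathrm{Id}$ for $t\le0$, and for $t\ge1$ define

$$W_t=W_{t-d}+X_tX_t^\top,\qquad w_t=\|X_t\|^2_{W_{t-d}^{-1}},\qquad L_t=dp\log\Big(1+\frac{B^2t}{dp}\Big).$$

Thus $W_t$ collects the rounds $t,t-d,t-2d,\dots$, and each round up to $t$ appears in exactly one of $W_{t-d+1},\dots,W_t$. The next lemma is the classical log-determinant computation (cf. Abbasi-Yadkori et al., 2011, Lemma 11), taken in steps of length $d$.

**Lemma 1.** *For all $t\ge1$,*

$$\sum_{s=1}^t\log(1+w_s)=\sum_{s=t-d+1}^t\log\det(B^2W_s)\le L_t.$$

*Proof.* Since $\det W_s=(1+w_s)\det W_{s-d}$, the first sum telescopes to the second. The $d$ matrices in the second sum add up to $d\,\mathrm{Id}+B^2\Lambda_t$, so their $dp$ eigenvalues total at most $dp+B^2t$. The AM–GM inequality gives the bound. ∎

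### 4.2 Confidence sequence from a Gaussian integral

Ville's inequality (Ville, 1939) states that a non-negative supermartingale $(N_k)_{k\ge0}$ with $N_0=1$ satisfies $\mathbb P(\sup_kN_k\ge c)\le1/c$ for all $c>0$. We use it to control the estimation error $D_t=\|\widehat\theta_t-\theta^\star\|_{V_t}$.

**Theorem 1.** *Under the hypotheses of Proposition 1, with probability at least $1-\delta$, for all $t\ge1$,*

$$D_t^2\le\rho_t+2\phi_d\min\big(2Bt,\sqrt t\,D_t\big).\tag{1}$$

*Proof.* Write $a_t(\theta)=\langle\theta-\theta^\star,X_t\rangle$ and $\mu=\mathcal N(0,B^2\mathrm{Id})$. Starting from $Z_t=0$ for $t\le0$, define

$$Z_t(\theta)=Z_{t-d}(\theta)+a_t(\theta)\eta_t-\tfrac12a_t(\theta)^2,\qquad M_t=\int e^{Z_t(\theta)}\,\mathrm d\mu(\theta).$$

Both $Z_{t-d}(\theta)$ and $a_t(\theta)$ are $\mathcal F_{t-d}$-measurable, so Assumption 1 and Tonelli's theorem give $\mathbb E[M_t\mid\mathcal F_{t-d}]\le M_{t-d}$. Along each residue class modulo $d$, then, $M_t$ is a non-negative supermartingale started at $1$. By Ville's inequality and a union bound, with probability at least $1-\delta$ we have $M_t\le d/\delta$ for all $t$. We work on this event.

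The function $q_t(\theta)=Z_t(\theta)-\|\theta\|_2^2/(2B^2)$ is quadratic with Hessian $-W_t$. Completing the square gives

$$M_t=(2\pi B^2)^{-p/2}\int e^{q_t(\theta)}\,\mathrm d\theta=\frac{\exp(\max q_t)}{\sqrt{\det(B^2W_t)}}.$$

Hence $2Z_t(\theta)\le1+\log\det(B^2W_t)+2\log(d/\delta)$ for all integers $t$ and all $\theta\in\mathcal B(B)$. Summing over the indices $t-d+1,\dots,t$ and applying Lemma 1,

$$\sum_{s=1}^t\big(2a_s(\theta)\eta_s-a_s(\theta)^2\big)\le d+L_t+2d\log\frac d\delta\le\rho_t-4\lambda B^2.\tag{2}$$

The last step uses $d\le dp$ and $dp+B^2t\le(B+1)^2\max(dp,t+d)$.

Now take $\theta=\widehat\theta_t$ and abbreviate $a_s=a_s(\widehat\theta_t)$. The squared loss has non-negative derivative at $\widehat\theta_t$ in the feasible direction $\theta^\star-\widehat\theta_t$, which reads $\sum_{s\le t}a_s^2\le\sum_{s\le t}a_s\varepsilon_s$. By (2) and $|\varepsilon_s-\eta_s|\le\phi_d$,

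$$D_t^2\le4\lambda B^2+\sum_{s=1}^ta_s^2\le4\lambda B^2+\sum_{s=1}^t\big(2a_s\varepsilon_s-a_s^2\big)\le\rho_t+2\phi_d\sum_{s=1}^t|a_s|.$$

The last sum is at most $2Bt$ because $|a_s|\le2B$, and at most $\sqrt t\,D_t$ by Cauchy–Schwarz. ∎

*Proof of Proposition 1.* The first term of the minimum in (1) gives (i). For (ii), suppose that $D_t>\beta_t$. Using the second term and dividing by $D_t$, we get $\beta_t<\rho_t/\beta_t+2\phi_d\sqrt t$. Thus $2\kappa t\phi_d=\beta_t^2-\rho_t<2\phi_d\sqrt t\,\beta_t$, which forces $\kappa\sqrt t<\beta_t$. ∎

## 5 Regret bounds for Mixing-LinUCB

Let $\lambda=1/B^2$ and $\kappa\ge B$. We work on the event of Proposition 1, take any $T>d$, and put $m=\max(B^2,\beta_T^2)$. Note that $\beta_t$ is non-decreasing and that $m\ge4\lambda B^2=4$. Both regret bounds follow from the inequality

$$\sum_{t=d+1}^TR_t^2\le8mL_T.\tag{3}$$

### 5.1 Worst-case regret bounds

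To prove (3), consider first a round $d<t\le T$ with $\theta^\star\in\mathcal C_{t-d}$. Let $\widetilde\theta$ maximise $\langle\theta,X_t\rangle$ over $\mathcal C_{t-d}$. Optimism, Cauchy–Schwarz and $V_{t-d}\succeq W_{t-d}$ give

$$R_t\le\langle\widetilde\theta-\theta^\star,X_t\rangle\le2\beta_T\|X_t\|_{V_{t-d}^{-1}}\le2\beta_T\sqrt{w_t}.$$

Since also $R_t\le2B$, we have $R_t^2\le4m\min(1,w_t)\le6m\log(1+w_t)$, by concavity of the logarithm and $\log2>2/3$. By Lemma 1, these rounds contribute at most $6mL_T$. When $\kappa\ge2B$ there are no other rounds, and (3) is proved.

For smaller $\kappa$, Proposition 1(ii) leaves at most $\beta_T^2/B^2$ other rounds, each with $R_t^2\le4B^2$. The total is then at most $6mL_T+4m$, which gives (3) if $L_T\ge2$. If $L_T<2$, the trivial bound suffices. Indeed, Bernoulli's inequality yields $B^2T\le e^{L_T}-1\le8L_T$, so $\sum_tR_t^2\le4B^2T\le32L_T\le8mL_T$.

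Finally, $\mathrm{Reg}(T)\le2dB+\big(T\sum_{t=d+1}^TR_t^2\big)^{1/2}$ by Cauchy–Schwarz. We have proved the following result, whose case $\kappa=B+1$ is Theorem 2 of ACFN.

**Theorem 2.** *Let Assumption 1 hold, and run Mixing-LinUCB with $\lambda=1/B^2$, $\kappa\ge B$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $T>d$,*

$$\mathrm{Reg}(T)\le2dB+\sqrt{8dpT\max(B^2,\beta_T^2)\log\Big(1+\frac{B^2T}{dp}\Big)}.$$

As the bound is unchanged, $d$ can be tuned as in ACFN. For example, if $\phi_d=Ce^{-d/\tau}$, the choice $d=\lceil\tau\log(BCT/p)\rceil$ gives $T\phi_d\le p/B$. The regret is then $\mathcal O(\tau p\sqrt T\log^2T)$ as $T\to\infty$, for fixed $B$, $C$ and $\delta$.

### 5.2 Gap-dependent regret bounds

Suppose that, in each round up to $T$, the expected reward of every suboptimal arm is at least $\Delta>0$ below the best. Then $R_t\le R_t^2/\Delta$, and (3) also gives Theorem 3 of ACFN.

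**Theorem 3.** *In the setting of Theorem 2, with probability at least $1-\delta$, for all $T>d$ and any such $\Delta$,*

$$\mathrm{Reg}(T)\le2dB+\frac{8dp}{\Delta}\max(B^2,\beta_T^2)\log\Big(1+\frac{B^2T}{dp}\Big).$$

## 6 Conclusion

Once the noise is centred at lag $d$, the analysis of Mixing-LinUCB reduces to one Gaussian integral and one determinant bound.

The argument also suggests a different radius. Inequality (1) implies $D_t\le\sqrt{\rho_t}+2\phi_d\sqrt t$. If the algorithm uses this quantity as $\beta_t$, all its sets contain $\theta^\star$ on the event of Theorem 1, and the first case in Section 5.1 proves Theorem 2 with the new radius. For $\phi_d=Cd^{-r}$ and $d=\lceil T^{1/(1+2r)}\rceil$, the regret is then $\mathcal O(T^{1/2+1/(1+2r)}\log T)$. This is sublinear for $r>1/2$, whereas the bound of ACFN needs $r>1$.

Two limitations of the original result remain. The agent must know a bound on $\phi_d$, and the decision sets may not react to recent noise.

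## A The coefficient $B+1$ does not give a confidence sequence

This example is not used in the proofs above. It shows that Proposition 1(i) cannot be stated with $\kappa=B+1$, even for bounded stationary noise that satisfies the assumption of ACFN at every lag.

Let $\xi_0,\xi_1,\dots$ be i.i.d., equal to $1$ and to $-1$ with probability $e^{-204}$ each, and to $0$ otherwise. For a standard Gaussian $g$, the Mills ratio bound gives

$$\mathbb P(g\ge20)\ge\frac{20}{401}\cdot\frac{e^{-200}}{\sqrt{2\pi}}>e^{-204}.$$

The even moments of the symmetric variable $20\xi_t$ are therefore at most those of $g$, so $20\xi_t$ is $1$-sub-Gaussian. Define

$$\varepsilon_t=16\xi_t+12\xi_{t-1}.$$

This sequence is stationary and centred, and it is $1$-sub-Gaussian because $16^2+12^2=20^2$. The nine values of $(\xi_t,\xi_{t-1})$ give distinct values of $\varepsilon_t$, so $\mathcal F_t=\sigma(\xi_0,\dots,\xi_t)$ for $t\ge1$. It follows that the assumption holds at all lags, with $\phi_0=28$, $\phi_1=12$, and $\phi_k=0$ for $k\ge2$.

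Take $p=d=1$, $\mathcal X_t=\{1\}$, $B=14$, $\theta^\star=-14$, $\kappa=B+1=15$, $\delta=e^{-6325}$, and any $\lambda\ge0$. The event $\xi_0=\dots=\xi_{30}=1$ has probability $e^{-6324}>\delta$. On it, $Y_1=\dots=Y_{30}=14$, so $\widehat\theta_{30}=14$ and

$$D_{30}^2=28^2(30+\lambda)=23520+784\lambda.$$

On the other hand,

$$\beta_{30}^2=\log(225\cdot31\,e)+784\lambda+12650+10800<23460+784\lambda.$$

Hence $\mathbb P(\theta^\star\notin\mathcal C_{30})>\delta$.
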